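# Sequential Noise Injection (SNI) for Inference in Linear Models with Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of contraction and expansion (MOCE) adds randomly chosen predictors to a LASSO model before computing confidence intervals. We ask what this noise injection can achieve, and show that for most coefficients it can replace all conditions on the design. Injecting predictors one at a time turns inference into sequential prediction. For every design and every $a$-sparse coefficient vector of polynomial size, fewer than $M$ injected predictors give intervals of least squares length whose average coverage error is $O(a\log p/M)$, whatever the value of the coefficient being estimated. This order is optimal when $p\ge M^{1+c}$. If the columns are exchangeable, every coefficient is covered and groups of estimates are jointly normal under $a=o(n/\log p)$. For Gaussian data, log-uniform residual degrees of freedom make the textbook $t$-interval valid in the same average sense, with no selection step and with arbitrary hidden confounders.

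## 1. Introduction

Let a response $y\in\mathbb R^n$ and a design $X=(x_1,\dots,x_p)$ satisfy

$$y=X\beta^*+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),\tag{1.1}$$

where the support $\mathcal A$ of $\beta^*$ has at most $a\ge1$ elements and $p$ may far exceed $n$. Prediction in this model is consistent for every design when $a=o(n/\log p)$. Existing confidence intervals for single coefficients need much more. The available results are of three kinds.

(i) Debiased estimators [13, 23, 28] are valid for every coefficient under a restricted eigenvalue condition and $a=o(\sqrt n/\log p)$. With unknown design covariance, this sparsity restriction cannot be removed in the worst case [3]. Recent worst-case results for linear functionals include [16, 25].

(ii) More signals are allowed when the design covariance is known or has a sparse inverse [2, 14], or when each predictor has a sparse conditional neighborhood [26].

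(iii) Guarantees on average over the coefficients are known for well-conditioned Gaussian designs with known covariance or sparse inverse covariance [4, 12], and for right rotationally invariant designs [15]. These results are the closest to ours.

Wang, Zhou, Tang and Song [24] proposed MOCE, which contracts the model by LASSO, expands it, and debiases on the expanded model. In their 2019 version the expansion ends with *noise injection*: some unselected predictors are added at random. Their theory assumes that the expanded model omits only signals of total size $o_p(n^{-1/2})$, and the injected predictors play no role in it. Indeed, a random predictor is unlikely to be a missed signal. What, then, does noise injection accomplish, and how much of it is needed?

The simulations in [24] report coverage averaged over the null coefficients and over a randomly located signal set. We use a stricter form of this criterion. For intervals $\mathrm{CI}_j$ of nominal level $1-\alpha$, let

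$$\mathrm{CP}_j(\beta^*)=\inf_{t\in\mathbb R}\mathbb P_{\beta^*+te_j}(\beta^*_j+t\in \mathrm{CI}_j),\qquad 
\mathrm{Err}(\beta^*)=\frac1p\sum_{j\notin\mathcal A}\{1-\alpha-\mathrm{CP}_j(\beta^*)\}_+ .\tag{1.2}$$

The infimum requires coverage of a signal of any strength placed at $j$, which rules out trivial intervals such as $\{0\}$. The positive part prevents overcoverage at one coordinate from offsetting undercoverage at another. Including $j\in\mathcal A$ would change the average by at most $a/p$.

We make four contributions.

(i) We construct intervals with $\mathrm{Err}=O(a\log p/M)$ for every fixed design. Each has the length of the least squares interval in the model containing only $x_j$ and fewer than $M$ random predictors. To our knowledge, this is the first such guarantee with no condition on the design.

(ii) For exchangeable columns we obtain ordinary coverage of every coefficient, uniformly in $\beta^*$, and joint normality for growing groups. In the sparse regime this weakens the rotational invariance of [15] to permutation invariance.

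(iii) No intervals of comparable length attain a smaller order of error in (i), provided $p\ge M^{1+c}$.

(iv) For Gaussian data, injection alone suffices, even with far more than $n$ signals and with hidden confounders. The price is an arbitrarily slowly diverging factor in length, which we show is needed for these $t$-intervals. The doubly debiased LASSO [8], by comparison, restricts the number and strength of the confounders.

Several of our tools come from elsewhere. That conditioning on a random number of random variables weakens dependence is the pinning lemma [17, 18], and geneticists have used null markers as covariates against confounding [20]. Selection bias was bounded by entropy in [19]. A rotation that isolates a coefficient, with the nuisance predicted from the remaining data, appears in [22]. Our prediction bounds adapt the mixture argument of [27] and the algorithm of [5]; see also [7]. Regret bounds were converted into confidence ellipsoids for the whole vector in [1]. The new step is to run a forecaster backward along the injected *columns*, so that its total error is shared among $M$ coefficients.

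Sections 2 and 3 give notation and preliminary results. Section 4 presents the method and Section 5 its guarantees. Section 6 contains two examples and Section 7 a discussion. Longer proofs are in the Appendices.

## 2. Notation

For $S\subset\{1,\dots,p\}$, let $P_S$ be the projection onto the span of $\{x_j:j\in S\}$, and let $Q_S=I-P_S$. The eigenvalues of $X^TX/n$ are $\rho_1\ge\rho_2\ge\cdots$, and $\lambda_{\min}(M)$ is the smallest eigenvalue among its $M\times M$ principal submatrices. Standard basis vectors are written $e_j$, and $\beta^{(j)}=\beta^*-\beta^*_je_j$.

Let $\xi$ be standard normal with distribution function $\Phi$. Put $z=\Phi^{-1}(1-\alpha/2)$ and

$$\psi(\delta)=\{2\Phi(\delta)-1\}^2 .$$

We write KL, TV and Ent for Kullback–Leibler divergence, total variation distance and Shannon entropy. Pinsker's inequality states that $2\,\mathrm{TV}^2\le\mathrm{KL}$.

## 3. Preliminary Results

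**Assumption 1.** Model (1.1) holds with known $\sigma$, and the columns are scaled so that $\|x_j\|_2^2=n$.

The first lemma converts bias into loss of coverage.

**Lemma 3.1.** *For all $c>0$ and $\delta\in\mathbb R$,*

$$e^{-\delta^2/2}\,\mathbb P(|\xi|\le c)\le\mathbb P(|\xi-\delta|\le c)\le\mathbb P(|\xi|\le c).$$

*Moreover, $1-e^{-\delta^2/2}\le\psi(\delta)$ and $\min(\delta^2,1)\le\frac94\psi(\delta)$.*

*Proof.* The middle probability equals $e^{-\delta^2/2}\mathbb E\{\cosh(\delta\xi)1(|\xi|\le c)\}$, and it decreases in $|\delta|$. Next, $1-e^{-\delta^2/2}$ is the standard bivariate normal measure of the disc of radius $|\delta|$, and $\psi(\delta)$ is that of the circumscribed square. The last bound follows from concavity of $2\Phi-1$ on $[0,\infty)$ and $\psi(1)>4/9$. ∎

The second lemma supplies difficult designs.

**Lemma 3.2.** *Let $v(t)=(1,t,\dots,t^{d-1})^T$, and let $l_1,\dots,l_m$ be distinct, with $m\le d$. As $\kappa\to0$, the projection onto the span of $v(\kappa l_1),\dots,v(\kappa l_m)$ converges to the projection onto the span of $e_1,\dots,e_m$.*

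*Proof.* The divided differences of $v$ of orders $0,\dots,m-1$ at these points form a basis of the span, and they converge to $e_1,\dots,e_m$. ∎

We first examine noise injection in its original position, after selection. When the expanded model contains the LASSO model and the ridge parameter is zero, the MOCE estimator on that model is the least squares refit.

**Proposition 3.1.** *Under Assumption 1, let $\hat{\mathcal A}$ be any model selected from $y$, with $|\hat{\mathcal A}|+M\le\min(n,p)$. Draw $j_1,\dots,j_M$ without replacement from its complement, and draw $m$ uniformly from $\{1,\dots,M\}$. Suppose the resulting models have full column rank. Let $T$ be the least squares $z$-score of $j_m$ in the model $\hat{\mathcal A}\cup\{j_1,\dots,j_m\}$. Then*

$$\mathbb E\,\mathrm{KL}\big\{\mathcal L(T\mid \hat{\mathcal A},j_1,\dots,j_M,m)\,\big\|\,N(0,1)\big\}\le\frac{2\,\mathrm{Ent}(\hat{\mathcal A})+\mathbb E\|Q_{\hat{\mathcal A}}X\beta^*\|_2^2/\sigma^2}{M}.$$

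The proof is in Appendix A.1. The two terms measure selection bias and omitted variable bias, and injection divides both by $M$. For a model of size $O(a)$ with expected squared approximation error $O(\sigma^2a\log p)$, the bound is $O(a\log p/M)$.

This explains why injection calibrates null coefficients. Section 6 shows that the conclusion fails if $m$ is fixed, and that it does not extend to signals. To cover signals, we expand first and contract afterward.

## 4. SNI Method

### 4.1. SNI

Fix $M\le\min(n,p)$. Put the predictors in uniformly random order and cut them into blocks of size $M$. For simplicity, assume that $M$ divides $p$.

In a block $(j_1,\dots,j_M)$, the predictors injected for $j_m$ are its predecessors $R_m=\{j_1,\dots,j_{m-1}\}$. Define

$$r_m=\|Q_{R_m}x_{j_m}\|_2,\qquad u_m=Q_{R_m}x_{j_m}/r_m,\qquad Y_m=u_m^Ty .$$

If $r_m=0$, we report the whole real line for $j_m$ and omit $m$ from all sums below. The remaining $u_m$ are orthonormal.

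A *forecast* $\hat\nu_m$ of $Y_m$ is a function of the design, the ordered block and $Q_{R_{m+1}}y$. It may therefore use $Y_{m+1},\dots,Y_M$ and the part of $y$ orthogonal to the block. Let $\mathcal F_m$ denote this information, which grows as $m$ decreases. For $j=j_m$, write $r_j$ for $r_m$ and set

$$\hat b_j=\frac{Y_m-\hat\nu_m}{r_j},\qquad \mathrm{CI}_j=\Big[\hat b_j-\frac{z\sigma}{r_j},\ \hat b_j+\frac{z\sigma}{r_j}\Big],\qquad Z_j=\frac{r_j(\hat b_j-\beta_j^*)}{\sigma}.\tag{4.1}$$

Thus $\hat b_j$ is the least squares coefficient of $x_j$ in the model $R_m\cup\{j\}$, minus a forecast of its omitted variable bias.

**Lemma 4.1.** *For $j=j_m$,*

$$Z_j=\xi_m-\delta_j,\qquad \xi_m=u_m^T\epsilon/\sigma,\qquad \delta_j=(\hat\nu_m-u_m^TX\beta^{(j)})/\sigma .$$

*Here $\xi_m$ is standard normal and independent of $\mathcal F_m$. The bias $\delta_j$ is $\mathcal F_m$-measurable and, as a function of $\epsilon$, does not depend on $\beta^*_j$.*

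*Proof.* Since $u_m^Tx_j=r_j$, we have $Y_m=r_j\beta^*_j+u_m^TX\beta^{(j)}+\sigma\xi_m$. The projection $Q_{R_{m+1}}$ annihilates both $u_m$ and $x_j$. The first fact gives independence, and the second shows that $\hat\nu_m$ does not depend on $\beta_j^*$. ∎

For a null coefficient $j=j_m$, the bias $\delta_j$ equals the forecast error

$$\Delta_m=(\hat\nu_m-u_m^TX\beta^*)/\sigma .$$

It remains to keep the total forecast error small.

### 4.2. Model contraction and size determination

We give two forecasts. The first adapts to sparsity without tuning, and the second is fast.

*Mixture forecast.* Draw $k\in\{0,\dots,p\}$ with probability proportional to $2^{-k-1}$ and a uniform set $S$ of size $k$. Independently, draw an integer $\ell\ge0$ with probability $2^{-\ell-1}$. Let $\bar P$ be the resulting mixture of the laws $N\{0,\sigma^2(Q_S+e^\ell P_S)\}$, which corresponds to a mixture of Zellner's priors [29]. Take $\hat\nu_m$ to be the median of $Y_m$ given $Q_{R_{m+1}}y$ under $\bar P$. For this forecast define

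$$H=a\big\{\log(p/a)+2\log(1+n\|\beta^*\|_1^2/\sigma^2)+5\big\}.\tag{4.2}$$

*Multiplicative forecast.* Suppose $\|\beta^*\|_1\le B$ for a given $B>0$. Let $v_1,\dots,v_{2p}$ be the signed columns $\pm x_j$, and let $\eta=\{2\log(2p)/(3n)\}^{1/2}$. Let $w_{ml}$ be $u_m^Tv_l$ clipped to $[-1/(2\eta),1/(2\eta)]$. Start from uniform weights $\pi_l$. For $m=M,\dots,1$, compute

$$\hat\nu_m=B\sum_l\pi_lw_{ml},\qquad s_m=\operatorname{sign}(\hat\nu_m-Y_m),\qquad \pi_l\leftarrow\pi_l(1-\eta s_mw_{ml}),$$

and renormalize the weights. For this forecast define

$$H=B\sqrt{n\log(2p)}/\sigma .\tag{4.3}$$

**Lemma 4.2.** *Under Assumption 1, for every design and every ordered block, either forecast satisfies*

$$\sum_m\mathbb E\,\psi(\Delta_m)\le2H,$$

*with its own value of $H$.*

The proof is in Appendix A.2. The bound does not grow with $M$, so the block size should satisfy $H=o(M)$.

For the mixture forecast, $H=O(a\log p)$ whenever $n$ and $\|\beta^*\|_1/\sigma$ are at most polynomial in $p$. For the multiplicative forecast with $\|\beta^*\|_2\le C\sigma$, the choice $B=C\sigma\sqrt a$ gives $H=C\sqrt{an\log(2p)}$. In both cases we can arrange $H\ll M\ll n$ throughout the range $a=o(n/\log p)$.

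The multiplicative forecast does not use $\sigma$. For the interval length, one can use $\hat\sigma^2=\min_{\|b\|_1\le B}\|y-Xb\|_2^2/n$. For every design, this differs from $\|\epsilon\|_2^2/n$ by at most $4B\|X^T\epsilon\|_\infty/n=O_p(\sigma^2H/n)$.

### 4.3. Computational complexity

With the multiplicative forecast, one block requires a QR decomposition, the products $u_m^Tx_l$, and $M$ weight updates. This costs $O(nMp)$ operations. All $p$ intervals cost $O(np^2)$, as for MOCE, and their centers require no optimization. The mixture forecast sums over all subsets and serves as a statistical benchmark.

## 5. Main results

### 5.1. Coverage under an arbitrary design

**Theorem 5.1.** *Under Assumption 1, for every design, the intervals (4.1) with either forecast satisfy*

$$\mathrm{Err}(\beta^*)\le 2H/M .$$

*If all $r_j$ are positive, the realized coverage also satisfies*

$$\mathbb E\Big|\frac1p\sum_{j=1}^p1(\beta_j^*\in\mathrm{CI}_j)-(1-\alpha)\Big|\le\frac{2H}M+\frac1{2\sqrt M}+\frac ap .$$

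*Both bounds also hold conditionally on the order of the predictors.*

*Proof.* Fix the order. By Lemma 4.1, coverage at $j$ does not depend on the value of the $j$th coefficient, so the infimum in (1.2) can be dropped. For $j=j_m$, Lemmas 3.1 and 4.1 give

$$0\le1-\alpha-\mathbb P(|Z_j|\le z\mid\mathcal F_m)\le\psi(\delta_j).\tag{5.1}$$

For null $j$ we have $\delta_j=\Delta_m$. By Lemma 4.2, the expected deficits of the null coefficients in a block sum to at most $2H$. There are $p/M$ blocks, which proves the first bound.

Within a block, the variables $1(|Z_{j_m}|\le z)-\mathbb P(|Z_{j_m}|\le z\mid\mathcal F_m)$ are martingale differences as $m$ decreases. Each has variance at most $1/4$, so their sum has expected absolute value at most $\sqrt M/2$. The signals contribute a total deficit of at most $a$. This proves the second bound. Averaging over the order completes the proof. ∎

Because the order may be fixed, a block can be any set of $M$ coefficients of scientific interest. At most $2H/\gamma$ of its null members have coverage below $1-\alpha-\gamma$, however large the block is.

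### 5.2. Asymptotic normality and simultaneous inference

A symmetry of the design turns the average guarantee into one for each coefficient.

**Assumption 2.** The design is random and independent of $\epsilon$. Its columns are exchangeable, and any $M$ of them are almost surely linearly independent.

Exchangeability allows any dependence among the rows. It holds in linear and nonlinear factor models whose loadings and idiosyncratic terms are i.i.d. across predictors, with any number of factors of any strength. After relabeling, it also describes any fixed design with randomly located coefficients.

Given a fixed group $\mathcal G$ of size $g\le M$, form one block from $\mathcal G$ and $M-g$ random other predictors. Order this block uniformly at random.

**Theorem 5.2.** *Suppose Assumptions 1 and 2 hold and $a\le M/2$. With either forecast, every $j\in\mathcal G$, whether null or not, satisfies*

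$$0\le1-\alpha-\mathbb P(\beta^*_j\in\mathrm{CI}_j)\le4H/M .$$

*Moreover,*

$$\mathrm{TV}\big\{\mathcal L(Z_{\mathcal G}),\,N(0,I_g)\big\}\le5\sqrt{gH/M}.$$

*Proof.* Condition on the set of indices in the block, and fix $j\in\mathcal G$. By Lemma 4.1 we may compute $\delta_j$ under $\beta^{(j)}$, for which Lemma 4.2 holds with the same $H$. Under $\beta^{(j)}$, at least $M/2$ members of the block are null, including $j$.

Let $k$ be another null member. Exchange the columns $x_j$ and $x_k$, and also exchange the positions of $j$ and $k$ in the order. This preserves the joint law of the design and the order. It leaves unchanged the response, the ordered list of vectors in the block, and the unordered collection of all columns. Hence it leaves every $\Delta_m$ unchanged and exchanges $\delta_j$ with $\delta_k$. All null members therefore have the same expected value of $\psi(\delta)$, and Lemma 4.2 gives

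$$\mathbb E\,\psi(\delta_j)\le4H/M .\tag{5.2}$$

Together with (5.1), this proves the first claim.

For the second, put $x=9gH/M$. Lemma 3.1 and (5.2) give $\sum_{j\in\mathcal G}\mathbb E\min(\delta_j^2,1)\le x$. Let $\delta'_j=\delta_j1(|\delta_j|\le1)$ and $Z'_{j_m}=\xi_m-\delta'_{j_m}$. Then $\mathbb P(Z_{\mathcal G}\ne Z'_{\mathcal G})\le x$.

Given $\mathcal F_m$, the variable $Z'_{j_m}$ has law $N(-\delta'_{j_m},1)$, and those at later positions are known. The chain rule and convexity of KL yield

$$\mathrm{KL}\{\mathcal L(Z'_{\mathcal G})\,\|\,N(0,I_g)\}\le\tfrac12\sum_{j\in\mathcal G}\mathbb E(\delta'_j)^2\le x/2 .$$

By Pinsker's inequality, the required distance is at most $\min(1,x+\sqrt x/2)\le\frac32\sqrt x$. ∎

When $gH=o(M)$, the Wald statistic $\sum_{j\in\mathcal G}r_j^2(\hat b_j-\beta_j^*)^2/\sigma^2$ is therefore asymptotically $\chi^2_g$ in total variation. No covariance matrix has to be estimated or inverted.

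### 5.3. Length of confidence interval

The standard error is $\sigma/r_j$. It is controlled by sparse eigenvalues or, on average, by the spectrum of the design.

**Proposition 5.1.** *We have $\lambda_{\min}(M)\le r_j^2/n\le1$ for all $j$, and*

$$\frac1p\sum_{j=1}^p\frac{\mathbb E\,r_j^2}n\ge1-\frac{\rho_1+\dots+\rho_{M-1}}p .$$

*Proof.* The vector $Q_{R_m}x_{j_m}$ is a combination of at most $M$ columns with one coefficient equal to one, which gives the first claim. Given $R_m$, the index $j_m$ is uniform outside $R_m$. Hence $\mathbb E(r_m^2\mid R_m)\ge\|Q_{R_m}X\|_F^2/p$. A projection of rank below $M$ removes at most $n(\rho_1+\dots+\rho_{M-1})$ from $\|X\|_F^2=np$. ∎

If $\rho_1=O(p/n)$ and $M=o(n)$, most standard errors are $\{1+o_p(1)\}\sigma/\sqrt n$. This is the value attained when all other coefficients are known.

For a general design, an oracle who knows a randomly located support controls for $a-1$ random predictors. SNI uses slightly more than $a\log p$ of them. The next theorem shows that the logarithm is needed under criterion (1.2).

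**Theorem 5.3.** *Let $\alpha\le1/4$, $M<n$ and $p\ge8M$. There is a design satisfying Assumption 1 with the following property. For any $K>0$, consider any intervals, possibly depending on the random order, whose lengths are at most $K\sigma/r_j$. Then some $a$-sparse $\beta^*$ with $\|\beta^*\|_1\le Ka\sigma\sqrt{\log_2(p)/n}$ satisfies*

$$\mathrm{Err}(\beta^*)\ge\frac1{256}\min\Big\{1,\frac{a\log(p/M)}M\Big\}.$$

The proof is in Appendix A.3. For fixed $K$, both (4.2) and (4.3) are $O(a\log p)$ on this class. Thus, when $p\ge M^{1+c}$ for a fixed $c>0$, the worst-case error of the best procedure has order $\min(1,a\log p/M)$, and both forecasts attain it. Lengthening the intervals by a constant factor does not improve this order.

### 5.4. Inference without contraction

We now drop Assumption 1 and omit the forecast.

**Assumption 3.** We have $y=X\beta^*+\epsilon$ and $p\ge n$. The rows of $(X,\epsilon)$ are i.i.d. centered Gaussian vectors with an arbitrary nonsingular covariance.

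The error may be correlated with the predictors, as it is under hidden confounding. For one observation, let $V(S)$ be the variance of the response given the predictors in $S$. Put

$$J=\log\frac{V(\emptyset)}{V(\{1,\dots,p\})},$$

which is bounded whenever the population coefficient of determination stays away from one.

Fix an integer $2\le D<n$. Draw $N\in\{D,\dots,n\}$ with probability proportional to $1/N$. For coefficient $j$, inject a uniform set $R$ of $n-N$ other predictors. Report the textbook $t$-interval from the regression on $R\cup\{j\}$, which has $N-1$ residual degrees of freedom.

**Theorem 5.4.** *Suppose Assumption 3 holds.*

*(i) For every $\beta^*$,*

$$\mathrm{Err}(\beta^*)\le\frac{J}{2\log(n/D)} .$$

*The $j$th interval has length $O_p[\{V(\emptyset)\Theta_{jj}/D\}^{1/2}]$, where $\Theta$ is the precision matrix of the predictors.*

*(ii) Let $n/D\to C\in(1,\infty)$ and fix $J>0$. There are laws with $\beta^*=0$ and this value of $J$ under which the coverage of every coefficient tends to*

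$$\mathbb P\big(|\xi+\sqrt{J/\log C}|\le z\big)<1-\alpha .$$

*This holds for every distribution of $N$ on $\{D,\dots,n\}$, when $N$ is drawn independently of the data.*

*Proof of (i).* Least squares is equivariant, so coverage at $j$ does not depend on the value of the $j$th coefficient. Let $\beta_j^*=0$ and put $\iota(R,j)=\log\{V(R)/V(R\cup\{j\})\}$.

Given $R$ and the columns in $R\cup\{j\}$, the $t$-statistic is noncentral. Its squared noncentrality $\delta^2$ has, given $R$, the law of $(e^{\iota}-1)\chi^2_N$. Indeed, $\|Q_Rx_j\|_2^2$ is $\chi^2_N$ times the conditional variance of predictor $j$ given $R$. That variance times the squared population coefficient equals $V(R)-V(R\cup\{j\})$.

Apply Lemma 3.1 conditionally on the variance estimate. The coverage given $R$ is at least

$$(1-\alpha)\,\mathbb Ee^{-\delta^2/2}=(1-\alpha)e^{-N\iota/2}\ge1-\alpha-N\iota/2 .$$

Now let $j$ be uniform on $\{1,\dots,p\}$. Given $|R|=m$, the pair $(R,j)$ is distributed as the first $m$ entries and the next entry of a random permutation. The corresponding means $\bar\iota_m\ge0$ telescope, so $\sum_m\bar\iota_m\le J$. With $L=\sum_{k=D}^n1/k\ge\log(n/D)$, we obtain

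$$\mathrm{Err}(\beta^*)\le\sum_{k=D}^n\frac1{kL}\cdot\frac k2\,\bar\iota_{n-k}\le\frac J{2L}.$$

Finally, $V(R\cup\{j\})\le V(\emptyset)$, the conditional variance of predictor $j$ is at least $1/\Theta_{jj}$, and $N\ge D$. These facts give the length bound. ∎

Part (ii) is proved in Appendix A.4. Taking $D=n/\omega_n$, with $\omega_n\to\infty$ arbitrarily slowly, gives vanishing error at nearly root-$n$ length when $J$, $V(\emptyset)$ and $\Theta_{jj}$ are bounded.

Suppose further that the covariance of $(X,\epsilon)$ is itself random, with a law invariant under permutations of the predictors, and that $a\le p/2$. Under $\beta^{(j)}$, all null coefficients have the same coverage. Part (i) then bounds the deficit of *every* coefficient $j$ by $\mathbb EJ/\log(n/D)$, with $J$ computed under $\beta^{(j)}$.

## 6. Two examples

Both examples use the LASSO, with objective $\|y-Xb\|_2^2/(2n)+\lambda\|b\|_1$, followed by injection and least squares. We take $\sigma=1$ and $\lambda=4\sqrt{\log p/n}$.

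### 6.1. A fixed number of injected predictors can fail

Suppose exactly $m\le n$ predictors are injected, with $m=o(p)$. In the notation of Lemma 3.2 with $d=n$, take $x_l\propto v(\kappa l)$ for $l<p$. Let $x_p=\sqrt n\,e_m$ and $\beta^*=(\lambda/2)e_p$.

With probability tending to one, $\|X^Ty/n\|_\infty\le\lambda$, so the LASSO model is empty, and predictor $p$ is not injected. For small enough $\kappa$, the normalized residual of each injected column on the others is arbitrarily close to $\pm e_m$. Every injected null then has absolute $z$-score $2\sqrt{\log p}+O_p(1)$, and its coverage tends to zero.

### 6.2. Contracting first can fail at the signals

Suppose at most $M=o(n)$ predictors are injected. Choose $T\to\infty$ with $MT=o(n)$ and $T\le\log n$. Take $\lfloor n/(T+1)\rfloor$ mutually orthogonal clusters. Each has an orthonormal system $f_0,\dots,f_T$ and the columns

$$\sqrt n\,(\sqrt{1-\kappa^2}\,f_0+\kappa f_i),\qquad i=1,\dots,T,\qquad\kappa=n^{-2}.$$

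Let $\beta^*=e_j$ for any $j$, and let $k$ maximize $f_i^T\epsilon$ within the cluster of $j$.

With probability tending to one, $k\ne j$ and the LASSO selects only $k$. To verify the Karush–Kuhn–Tucker conditions, set $\hat\beta_k=x_k^Ty/n-\lambda$. For another member $l$ of the cluster,

$$(x_l-x_k)^T(y-x_k\hat\beta_k)/n=\kappa(f_l-f_k)^T\epsilon/\sqrt n+O(\kappa^2).$$

With probability tending to one, all these quantities lie in $(-2\lambda,0)$, and $|x_l^T\epsilon|/n<\lambda$ in the other clusters.

The injection misses the cluster with probability $1-O(MT/n)$. After $j$ is added to the expanded model, its least squares pivot is $(f_j-f_k)^T\epsilon/\sqrt2+o_p(1)$, which tends to $-\infty$. Coverage of the signal thus tends to zero wherever it is located. By Theorem 5.2, SNI with the mixture forecast covers a randomly located signal in this design once $M\gg\log n$.

## 7. Discussion

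Noise injection works without finding any missed signal. It makes the scores of different coefficients orthogonal, so an error of total size $a\log p$ is divided among $M$ of them. This yields inference for most coefficients under the condition $a=o(n/\log p)$ sought in [24], with no assumption that the expanded model captures the signals.

The results have limits. For a fixed design, the exceptional coefficients depend on $\beta^*$ and are not identified, so Theorem 5.1 does not control false discoveries. Our arguments use Gaussian errors. Theorems 5.1 and 5.2 do not reach the regime $a\asymp n$, which [4, 15] treat under stronger design assumptions. We also do not know whether the bound (4.2) can be attained in polynomial time when the coefficients are large.

## Appendices

### A.1. Proof of Proposition 3.1

Take $\sigma=1$. Condition on $\hat{\mathcal A}=S$ and on $j_1,\dots,j_M$, and put $h=-\log\mathbb P(\hat{\mathcal A}=S)$. Let $U$ hold the Gram–Schmidt vectors of $Q_Sx_{j_1},\dots,Q_Sx_{j_M}$. The $M$ successive $z$-scores form the vector $\zeta+\nu$, where $\zeta=U^T\epsilon$ and $\nu=U^TX\beta^*$. Note that $\|\nu\|_2\le\|Q_SX\beta^*\|_2$.

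The conditional density of $\zeta$ relative to $N(0,I_M)$ is at most $e^h$, so its divergence is at most $h$. The variational inequality $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$ gives $\mathbb E\,\nu^T\zeta\le h+\|\nu\|_2^2/2$. Therefore

$$\mathrm{KL}\{\mathcal L(\zeta+\nu)\|N(0,I_M)\}=\mathrm{KL}\{\mathcal L(\zeta)\|N(0,I_M)\}+\mathbb E\,\nu^T\zeta+\tfrac12\|\nu\|_2^2\le2h+\|\nu\|_2^2 .$$

The divergence from a product law is at least the sum of the marginal divergences. Divide by $M$ and take expectations. ∎

### A.2. Proof of Lemma 4.2

*Mixture forecast.* Let $P$ be the true law of $y$. Choose $S\supset\mathcal A$ of size $a$. Put $\Lambda=\log(1+n\|\beta^*\|_1^2/\sigma^2)$ and $\ell=\lceil\Lambda\rceil$. The divergence of $P$ from the component $(S,\ell)$ is

$$\tfrac12\big\{\operatorname{rank}(P_S)(e^{-\ell}-1+\ell)+e^{-\ell}\|X\beta^*\|_2^2/\sigma^2\big\}\le\tfrac12(a\ell+1).$$

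This component has weight at least $2^{-a-\ell-2}\binom pa^{-1}$. Since $\ell\le\Lambda+1$ and $a\ge1$,

$$\mathrm{KL}(P\|\bar P)\le a\log(ep/a)+(a+\ell+2)\log2+\tfrac12(a\ell+1)\le H .$$

Let $K_m$ be the divergence between the conditional laws of $Y_m$ given $\mathcal F_m$ under $P$ and $\bar P$. The chain rule gives $\sum_m\mathbb EK_m\le H$. The event $\{Y_m\le\hat\nu_m\}$ has conditional probability $\Phi(\Delta_m)$ under $P$ and $1/2$ under $\bar P$. Pinsker's inequality gives $\psi(\Delta_m)\le2K_m$, and the claim follows.

*Multiplicative forecast.* Start with weights $1/(2p)$ and omit the renormalization. Let $W$ be the final total weight. Then

$$\log W=\sum_m\log(1-\eta s_m\hat\nu_m/B)\le-\frac\eta B\sum_ms_m\hat\nu_m .$$

Bessel's inequality gives $\sum_m(u_m^Tv_l)^2\le n$. Since $\log(1-t)\ge-t-t^2$ for $|t|\le1/2$, every $l$ satisfies

$$\log W\ge-\log(2p)-\eta\sum_ms_mw_{ml}-\eta^2n .$$

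Clipping changes a number $t$ by at most $\eta t^2/2$. Combining these bounds,

$$\frac1B\sum_ms_m\hat\nu_m-\sum_ms_mu_m^Tv_l\le\frac{\log(2p)}\eta+\frac{3\eta n}2=\sqrt{6n\log(2p)} .$$

The vector $X\beta^*/B$ is a convex combination of the $v_l$. Hence $\sum_ms_m\Delta_m\le\sqrt6\,H$.

Finally, $\mathbb E(s_m\mid\mathcal F_m)=2\Phi(\Delta_m)-1$ and $|2\Phi(t)-1|\le\sqrt{2/\pi}\,|t|$. Thus

$$\sum_m\mathbb E\psi(\Delta_m)\le\sqrt{2/\pi}\,\sum_m\mathbb E(s_m\Delta_m)\le\sqrt{12/\pi}\,H\le2H.\qquad∎$$

### A.3. Proof of Theorem 5.3

We use the familiar fact that $a$ choices among many features can encode about $a\log p$ signs; compare [10]. Put

$$N=\lfloor p/(4M)\rfloor,\qquad \ell=\min(\lfloor\log_2N\rfloor,M),\qquad a'=\min(a,\lfloor M/\ell\rfloor),\qquad q=a'\ell\le M .$$

Split the first $q$ coordinates of $\mathbb R^n$ into $a'$ groups of size $\ell$. The design has three types of columns.

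* *Targets:* $N$ copies of $\sqrt n\,e_i$ for each $i\le q$.
* *Carriers:* for each group, the $2^\ell\le N$ vectors with entries $\pm\sqrt{n/\ell}$ on that group and zeros elsewhere.
* *The rest:* arbitrary vectors of norm $\sqrt n$ vanishing on the first $q$ coordinates.

The first two types use at most $p/2$ columns.

A target $j$ is orthogonal to all but at most $2N$ other columns. Each of these precedes $j$ in its block with probability at most $M/(2p)$. Hence $r_j=\sqrt n$ with probability at least $3/4$, independently of $y$.

For $s\in\{\pm1\}^q$, let $\beta^s$ put the coefficient $K\sigma\sqrt{\ell/n}$ on the matching carrier in each group. Then $X\beta^s=K\sigma(s,0)$, and $\beta^s$ satisfies the stated sparsity and norm bounds.

Let $j$ be a target along $e_i$, and let $s'$ be $s$ with its $i$th sign reversed. With $t=2K\sigma s_i/\sqrt n$, the parameters $\beta^s$ and $\beta^{s'}+te_j$ give the same law of $y$. Their $j$th coefficients are $0$ and $t$. When $r_j=\sqrt n$, the interval cannot contain both. Therefore

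$$\mathrm{CP}_j(\beta^s)+\mathrm{CP}_j(\beta^{s'})\le5/4 .$$

Averaged over $s$, each target has a deficit of at least $3/8-\alpha\ge1/8$.

Targets make up a fraction $qN/p\ge q/(8M)$ of the columns. Since $p\ge8M$, we have $\lfloor\log_2N\rfloor\ge\frac14\log_2(p/M)$, and so $q\ge\frac14\min\{M,a\log(p/M)\}$. Some $s$ thus has $\mathrm{Err}(\beta^s)\ge q/(64M)$, which proves the theorem. ∎

### A.4. Proof of Theorem 5.4(ii)

For one observation, let $f_0,\dots,f_p$ be independent standard normal variables. Take predictor $l$ to be $\sum_{k=1}^p(\kappa l)^{k-1}f_k$, and take the response to be $f_0+\sum_{k=1}^{n-D+1}\gamma_kf_k$.

Put $V_m=1+\sum_{k>m}\gamma_k^2$ and $L=\sum_{k=D}^n1/k$. Choose the $\gamma_k$ so that

$$\log(V_m/V_{m+1})=\frac{J}{L(n-m)},\qquad m=0,\dots,n-D .$$

The predictors span $f_1,\dots,f_p$, so this law has the required value of $J$.

By Lemma 3.2, $V(S)\to V_{|S|}$ as $\kappa\to0$. There are finitely many sets $S$ for each $n$. We can therefore choose $\kappa=\kappa_n$ so that $N\iota(R,j)=J/L+o(1)$ uniformly in $N$, $R$ and $j$.

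Since $N\ge D\to\infty$ and $L\to\log C$, the squared noncentrality $(e^\iota-1)\chi_N^2$ converges in probability to $J/\log C$, uniformly in these choices. The degrees of freedom diverge, and the stated limit follows. ∎
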